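# On the Cost of Stratifying Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how treewidth grows when a propositional probabilistic logic program under the well-founded semantics is translated into a stratified one. A translation must keep the probabilistic facts and must reproduce the probability of a query, without conditioning, for all values attached to those facts. We construct programs of treewidth at most $k$ and size polynomial in $k$ whose stratified translations all have treewidth $\Omega(k^2/\log^4 k)$. The bound needs no complexity assumption, holds for translations of any size, and allows an additive error of $1/3$. Its exponent is optimal: every program of treewidth $k$ and size $n$ has an exact, possibly large, stratified translation of treewidth $O(k^2\log k\log n)$. Inference itself escapes the quadratic loss, as we show that it takes time $2^{O(k\log k)}$ times a polynomial. Finally, we show that the two-party communication complexity of the well-founded semantics with $k$ shared atoms is $k^{3/2}$, up to logarithmic factors.

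## 1 Introduction

A probabilistic logic program consists of rules and independent probabilistic facts (Poole, 1993; Sato, 1995). When recursion passes through negation, one can give it a meaning by taking the well-founded model for each selection of facts (Hadjichristodoulou & Warren, 2012). For instance, take

$$
\begin{array}{c}
0.4::\mathsf{leak}.\qquad \mathsf{rumor}\leftarrow\mathsf{leak},\mathbf{not}\ \mathsf{calm}.\qquad \mathsf{calm}\leftarrow\mathbf{not}\ \mathsf{rumor}.\\
\mathsf{rumor}\leftarrow\mathsf{echo}.\qquad \mathsf{echo}\leftarrow\mathsf{rumor}.
\end{array}
$$

Without the leak, $\mathsf{rumor}$ and $\mathsf{echo}$ support only each other, so both are false and $\mathsf{calm}$ is true. With the leak, these three atoms are undefined. If we only want $\mathbb P(\mathsf{calm}=\mathsf{true})$, we can replace all the rules by $\mathsf{calm}\leftarrow\mathbf{not}\ \mathsf{leak}$. The new program is stratified, and it remains correct if $0.4$ is changed.

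Cozman and Mauá (2017) proved that acyclic programs, stratified programs, and general programs under the well-founded semantics lead to the same complexity classes in every setting they considered. They also pointed to bounded treewidth as a source of tractability, through the correspondence between acyclic programs and Bayesian networks. One may hope to strengthen their equalities into translations that roughly preserve treewidth. This would be useful, because inference systems commonly start by removing cycles (Fierens et al., 2015), and some are designed to keep treewidth small while doing so (Eiter, Hecher, & Kiesel, 2021).

We determine how far such a strengthening can go: **stratification can square the treewidth**, and up to logarithmic factors it need do no worse. We then give an inference algorithm that does not pay this price. On our hard programs it runs in time $2^{O(k\log k)}$ times a polynomial, whereas the Bayesian network of any acyclic translation has treewidth $k^{2-o(1)}$.

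Several earlier results are related. Kolaitis (1991) separated stratified programs from fixpoint logic. That separation concerns one relational program over all finite structures, while every propositional program does have a stratified translation. Parys (2013) proved a nearly quadratic lower bound for two nested fixpoints, for algorithms that access the underlying operator as a black box. Hecher (2022) showed, under the Exponential Time Hypothesis, that efficient reductions from stable model existence to satisfiability must increase treewidth from $k$ to about $k\log k$. Amarilli, Bourhis, Monet, and Senellart (2017) turn stratified cyclic circuits into acyclic ones of treewidth $2^{k^{O(1)}}$. We know of no earlier superlinear lower bound on the treewidth of stratified translations.

Section 2 collects background. Section 3 proves the lower bound, and Section 4 the matching upper bound. Section 5 presents the inference algorithm. Section 6 analyzes communication across a single separator, and Section 7 summarizes the results.

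## 2 Background

All programs are finite and propositional. Logarithms have base 2, $[m]$ denotes $\{1,\dots,m\}$, and bounds are stated for $k\ge2$.

### 2.1 Probabilistic logic programs and the well-founded semantics

A normal program $\mathbf P$ consists of rules $a\leftarrow L_1,\dots,L_r$, where each subgoal is an atom $b$ or has the form $\mathbf{not}\ b$. We identify $\mathbf{not}\ b$ with the literal $\neg b$. The program is *stratified* if no cycle of its dependency graph contains a negative edge.

Let $\mathcal I$ be a partial interpretation, that is, a consistent set of literals. A set $U$ of atoms is *unfounded* with respect to $\mathcal I$ if every rule with head in $U$ has a subgoal that is false in $\mathcal I$ or a positive subgoal in $U$. Consider the monotone operator that makes true the heads of rules with true bodies, and makes false the greatest unfounded set. Its least fixed point is the *well-founded model*. Atoms that this model does not decide are *undefined*.

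For a set $I$ of atoms, the reduct $\mathbf P^I$ is obtained by deleting the rules that negate a member of $I$, and then deleting the remaining negative subgoals. Let $\Gamma(I)$ be its least model. The operator $\Gamma$ reverses inclusion, and its fixed points are the *stable models*. We use two standard facts (Van Gelder, Ross, & Schlipf, 1991; Van Gelder, 1993):

- Every stable model agrees with the well-founded model on the atoms that the latter decides.
- The true atoms of the well-founded model form the least fixed point $T^*$ of $\Gamma\circ\Gamma$. Its false atoms are those outside $\Gamma(T^*)$.

A *probabilistic logic program* (PLP) adds probabilistic facts $\alpha::a$, with rational $\alpha$. We assume that their atoms are distinct and head no rule. A *total choice* keeps each such fact independently with probability $\alpha$. The probability of a set of truth assignments is the probability that they all hold in the resulting well-founded model.

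### 2.2 Treewidth and translations

An *item* is a rule or a probabilistic fact. The *size* of a PLP is its number of atom occurrences.

A *tree decomposition* is a tree whose nodes carry sets of atoms, called *bags*. The atoms of each item must lie together in some bag, and the bags containing any given atom must form a connected subtree. The *width* is the largest bag size minus one, and the *treewidth* is the smallest possible width. By copying bags, we may assume that the tree is rooted and binary and that each item sits at its own leaf. The treewidth of an acyclic PLP is at most that of the moral graph of its Bayesian network.

**Definition 1.** Take a PLP and one of its atoms $q$. A *translation* is a PLP that contains $q$, the same probabilistic facts, any rules and auxiliary atoms, and possibly further probabilistic facts with fixed probabilities. It has *error* $\delta$ if, for every assignment of probabilities in $[0,1]$ to the original probabilistic facts, the two values of $\mathbb P(q=\mathsf{true})$ differ by at most $\delta$. It is *exact* if it has error $0$.

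The quantification over probabilities is essential. Without it, a single fact $\alpha::q$ could store the answer.

### 2.3 Communication complexity

Suppose that two players, Alice and Bob, each hold part of a normal program. They know a set of *shared* atoms, which contains every atom that occurs in both parts. The remaining atoms are *private*.

**Proposition 2.** *Suppose that the items of a stratified PLP known to both players are divided between them, with $K\ge2$ shared atoms, and that each player knows which of his or her probabilistic facts are kept. Then they can evaluate any given atom with $O(K\log K)$ bits.*

*Proof.* They process the strongly connected components of the dependency graph in topological order. Each component requires one least fixed point. If the component has no shared atom, no communication is needed. Otherwise the players alternate between deriving all they can and naming their newly derived shared atoms, until both have nothing new to name. Each shared atom is named at most once. $\square$

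We also use the following lifting theorem. It is the case of the inner product gadget and a partial function in the main theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi (2021).

**Theorem 3 (lifting).** *There is a constant $c$ such that the following holds for all large $N$ and $b=\lceil c\log N\rceil$. Let $f$ be a partial Boolean function on $N$ bits whose randomized decision trees with error $2/5$ need depth at least $Q$. For each position $e$, give Alice $x_e\in\{0,1\}^b$ and give Bob $y_e\in\{0,1\}^b$. Suppose that the string $z$ of inner products $z_e=\langle x_e,y_e\rangle$ modulo 2 is promised to lie in the domain of $f$. Then a public-coin protocol that computes $f(z)$ with error $1/3$ needs $\Omega((Q-O(1))\,b)$ bits.*

## 3 The width of stratified translations: a lower bound

Here is our main result.

**Theorem 4.** *For every sufficiently large $k$ there is a PLP of treewidth at most $k$ and size $k^{O(1)}$, with an atom $q$, such that every stratified translation with error $1/3$ has treewidth $\Omega(k^2/\log^4k)$.*

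The proof has three steps. We first define a problem that needs about $s^3$ queries. We then solve it with a program made of $2s$ blocks, each with about $s$ atoms. Finally, we turn a stratified translation of treewidth $w$ into a protocol for the problem that uses about $sw$ bits. This forces $w$ to be at least about $s^2$.

### 3.1 A hard query problem

The problem is a variant of the pointer function of Göös, Pitassi, and Watson (2018). Its pointers are gathered in one hidden cell, as in the cheat sheets of Aaronson, Ben-David, and Kothari (2016).

Let $s$ be a power of two, $m=2s$ and $\ell=\log m$. We write elements of $[m]$, and hence of $[s]$, as $\ell$-bit strings. A *secret* consists of:

- distinct values $j_1,\dots,j_s\in[m]$;
- for each $j\in[m]$, distinct values $i_{1,j},\dots,i_{s,j}\in[m]$;
- bits $\beta_1,\dots,\beta_s$.

A secret determines an array with a *cell* $(t,j,i)$ for each *round* $t\in[s]$, *block* $j\in[m]$ and *slot* $i\in[m]$. A cell contains a *witness bit*, two *mark bits* numbered $0$ and $1$, and a *list* of $m$ entries of $\ell$ bits each. All bits are zero, with these exceptions:

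- For $j\ne j_t$, the cell $(t,j,i_{t,j})$ has witness bit $1$.
- The cell $(t,j_t,i_{t,j_t})$ has mark bit number $\beta_t$ equal to $1$, and its list is $(i_{t,1},\dots,i_{t,m})$. We call it the *marked cell* of round $t$.

On such arrays define $f_s=\beta_1\oplus\dots\oplus\beta_s$.

**Lemma 5.** *A randomized decision tree that computes $f_s$ with error $2/5$ has depth at least $s^3/400$.*

*Proof.* Draw the secret uniformly. By averaging, it suffices to consider a deterministic tree of depth $Q$ that succeeds with probability at least $3/5$. We let each query reveal a whole cell. Fix a round $t$ that receives at most $Q/s$ queries in expectation, and put $Q'=s^2/40$.

Condition on the parts of the secret that belong to other rounds; these determine all cells of those rounds. Then $j_t,i_{t,1},\dots,i_{t,m}$ are independent, each uniform over $s+1$ values. Modify the array by replacing the marked cell of round $t$ with an ordinary witness cell. The modified array is independent of $j_t$. The runs on the two arrays coincide until the replaced cell is queried.

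We bound the number of witnesses found by the first $\lfloor Q'\rfloor$ round-$t$ queries on the modified array. At most $2Q'/(s+1)$ blocks receive $(s+1)/2$ or more of these queries. A query to a block that has so far received fewer than $(s+1)/2$ of them finds a new witness with conditional probability at most $2/(s+1)$. So the expected number of witnesses found is at most $4Q'/(s+1)$. By independence, the witness in block $j_t$ is among them with probability at most $4Q'/(s+1)^2\le1/10$.

On the original array, Markov's inequality shows that round $t$ receives more than $Q'$ queries with probability at most $40Q/s^3$. Hence its marked cell is queried with probability at most $1/10+40Q/s^3$. When that cell is not queried, flipping $\beta_t$ preserves the run and flips $f_s$. Therefore

$$\frac35\le\frac12+\frac12\Big(\frac1{10}+\frac{40Q}{s^3}\Big),$$

and so $Q\ge s^3/400$. $\square$

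The array has $s^{O(1)}$ bits, so Theorem 3 applies with $b=\Theta(\log s)$. Thus the two-party version of $f_s$ needs $\Omega(s^3\log s)$ bits.

### 3.2 A program that reuses its atoms

A *register* $R$ of length $d$ consists of atoms $R(r,v)$, for $r\in[d]$ and $v\in\{0,1\}$. For $u\in\{0,1\}^d$, define two lists of subgoals:

$$[R=u]:\ \ R(1,u_1),\dots,R(d,u_d),$$

$$[R\approx u]:\ \ \mathbf{not}\ R(1,1-u_1),\dots,\mathbf{not}\ R(d,1-u_d).$$

A rule with head $[R=u]$ abbreviates $d$ rules. Note that once the atoms in $[R=u']$ are true for some $u'\ne u$, the list $[R\approx u]$ has a false subgoal.

The idea of the program is as follows. In round $t$, each block tries its slots in search of a witness. Block $j_t$ has none, and this produces an unfounded set. That block then locates the marked cell, whose list tells every other block where its witness is. Each block keeps that one slot and releases the others for later rounds.

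We use the following registers.

| Register | Length | Role |
|---|---|---|
| $K_t$ | $2\ell+1$ | block, slot and mark of the marked cell of round $t$ |
| $P_{t,j}$ | $\ell$ | the slot that block $j$ keeps in round $t$ |
| $O_{j,i}$ | $\ell$ | the round that owns slot $i$ of block $j$ |
| $W_{j,i}$, $D_{j,i,\beta}$, $E_{t,j,r}$ | $b$ | Alice's strings for witness, mark and list bits |

Given the players' inputs $x$ and $y$, the program $\mathbf P_{x,y}$ has the rules below. The indices range over $t\in[s]$, over $i,j,j'\in[m]$, over $r\in[\ell]$, over $\beta,\gamma\in\{0,1\}$, and over $u\in\{0,1\}^b$. We start with

$$\mathsf{safe}(0,j).\qquad\mathsf{left}(0,j).\qquad\mathsf{par}(0,0).\tag{1}$$

With $e$ the position of the witness bit of cell $(t,j,i)$, add

$$[W_{j,i}=x_e]\leftarrow\mathsf{safe}(t-1,j),\ [P_{t,j}\approx i].\tag{2}$$

$$\mathsf{safe}(t,j)\leftarrow\mathsf{safe}(t-1,j),\ [W_{j,i}=u],\ [O_{j,i}\approx t].\qquad\text{if }\langle u,y_e\rangle=1\tag{3}$$

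$$\mathsf{hit}(t,j)\leftarrow\mathsf{left}(t-1,j),\ \mathbf{not}\ \mathsf{safe}(t,j).\tag{4}$$

With $e$ the position of mark bit $\beta$ of cell $(t,j,i)$, add

$$[D_{j,i,\beta}=x_e]\leftarrow\mathsf{hit}(t,j).\tag{5}$$

$$[K_t=(j,i,\beta)]\leftarrow\mathsf{hit}(t,j),\ [D_{j,i,\beta}=u].\qquad\text{if }\langle u,y_e\rangle=1\tag{6}$$

With $e$ the position of bit $r$ of entry $j$ in the list of cell $(t,j',i)$, add

$$[E_{t,j,r}=x_e]\leftarrow[K_t=(j',i,\beta)].\tag{7}$$

$$P_{t,j}(r,\langle u,y_e\rangle)\leftarrow[K_t=(j',i,\beta)],\ [E_{t,j,r}=u].\tag{8}$$

Finally, add

$$[O_{j,i}=t]\leftarrow[P_{t,j}=i].\tag{9}$$

$$\mathsf{left}(t,j)\leftarrow\mathsf{left}(t-1,j),\ [K_t=(j',i,\beta)].\qquad\text{if }j'\ne j\tag{10}$$

$$\mathsf{par}(t,\gamma\oplus\beta)\leftarrow\mathsf{par}(t-1,\gamma),\ [K_t=(j',i,\beta)].\tag{11}$$

Rules (2), (5) and (7) depend only on $x$, and we give them to Alice. The other rules do not depend on $x$, and we give them to Bob. Let $q=\mathsf{par}(s,1)$.

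**Lemma 6.** *Suppose that the bits $\langle x_e,y_e\rangle$ form the array of a secret. Then $q$ is true in the well-founded model of $\mathbf P_{x,y}$ if and only if $\beta_1\oplus\dots\oplus\beta_s=1$.*

*Proof.* Let $G_0$ consist of $\mathsf{par}(0,0)$ and the atoms $\mathsf{left}(0,j)$. For $t\ge1$, let $G_t$ consist of:

- $\mathsf{hit}(t,j_t)$ and the atoms in $[K_t=(j_t,i_{t,j_t},\beta_t)]$;
- the atoms in $[P_{t,j}=i_{t,j}]$ and $[O_{j,i_{t,j}}=t]$, for every $j$;
- $\mathsf{left}(t,j)$ for $j\notin\{j_1,\dots,j_t\}$;
- $\mathsf{par}(t,\beta_1\oplus\dots\oplus\beta_t)$.

Rules (5)–(11) contain no negation, and they derive all of $G_t$ from $G_{t-1}$ and $\mathsf{hit}(t,j_t)$.

*First, every $G_t$ is true in the well-founded model.* This is clear for $G_0$. Assume it for $G_0,\dots,G_{t-1}$, and put $j=j_t$. The atom $\mathsf{left}(t-1,j)$ is true, so by (4) it suffices to show that $\mathsf{safe}(t,j)$ is false.

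Call a slot $i$ *fresh* if $i\notin\{i_{1,j},\dots,i_{t-1,j}\}$, and let $e(i)$ be the position of the witness bit of cell $(t,j,i)$. Let $U$ contain the atoms $\mathsf{safe}(t',j)$ for $t'\ge t$. For each fresh $i$, let it also contain the atoms of $W_{j,i}$ that are not in $[W_{j,i}=x_{e(i)}]$. Only rules (2) and (3) of block $j$ can have heads in $U$, and we go through them.

- Rules of a round $t'>t$ have the positive subgoal $\mathsf{safe}(t'-1,j)\in U$.
- In a round $t'<t$, only rules (2) on fresh slots matter. They have a false subgoal in $[P_{t',j}\approx i]$, because $i\ne i_{t',j}$.
- Rules (2) of round $t$ have no head in $U$.
- Rules (3) of round $t$ on a slot that is not fresh have a false subgoal in $[O_{j,i}\approx t]$.
- Rules (3) of round $t$ on a fresh slot have $u\ne x_{e(i)}$, because every witness bit of block $j_t$ in round $t$ is zero. So they have a positive subgoal in $U$.

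Thus $U$ is unfounded with respect to the well-founded model, and $\mathsf{safe}(t,j)$ is false. This completes the induction. In particular, $q$ is true when the parity is $1$.

*Second, we exhibit a stable model.* Let $M$ contain all the sets $G_t$ and the atoms $\mathsf{safe}(t,j)$ with $j\notin\{j_1,\dots,j_t\}$. Add the heads of those rules (2), (5) and (7) whose bodies hold in this set.

In the reduct by $M$, rule (2) survives only for $i=i_{t,j}$. The values $i_{1,j},\dots,i_{s,j}$ are distinct. So $W_{j,i}$ either receives nothing, or receives only the string of the one round that owns slot $i$. In the latter case, rule (3) on this slot survives only for that round. It follows that $M$ satisfies a body for $\mathsf{safe}(t,j)$ exactly when $\mathsf{safe}(t-1,j)\in M$ and $j\ne j_t$.

The body of (4) holds exactly when $j=j_t$. Since the $j_t$ are distinct, each $D_{j,i,\beta}$ receives at most one string, and so (6) yields only the intended contents of $K_t$. Then each $E_{t,j,r}$ receives one string, and (8)–(11) yield only atoms of $G_t$.

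Hence $M$ is a model of its reduct. All its atoms are derivable in the reduct, round by round, so $M$ is stable. When the parity is $0$ we have $q\notin M$, and so $q$ is not true in the well-founded model. $\square$

Call the $\mathsf{par}$ atoms and the atoms of the registers $K_t$ *global*. Every other atom is *local* to the block $j$ in its index. There are $O(s\log s)$ global atoms and $O(s\log^2s)$ local atoms per block.

Each rule mentions local atoms of at most one block, and we assign it to that block; rules without local atoms go to block 1. A *candidate* is a rule that occurs in $\mathbf P_{x,y}$ for some $x$ and $y$. Because $2^b=s^{O(1)}$, there is a bound $\rho=s^{O(1)}$ on the number of candidates of a block.

### 3.3 From translations to protocols

A translation may arrange the probabilistic facts in its tree decomposition however it likes. To deal with this, we let the facts select the rules, and we decide what each fact means only after seeing the decomposition.

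*Proof of Theorem 4.* **The PLP.** Create $2m$ *banks*. The vocabulary $V$ of a bank consists of the global atoms, which are common to all banks, and a fresh copy of the local atoms of a block. Each bank has $R=3(2m+1)\rho$ *records*.

Every record has its own probabilistic facts $\mathsf{on}$, $\mathsf{head}_a$, $\mathsf{nopos}_a$ and $\mathsf{noneg}_a$, and its own auxiliary atoms $p_a$ and $n_a$, for $a\in V$. For each $a\in V$, it has the rules

$$p_a\leftarrow a.\qquad p_a\leftarrow\mathsf{nopos}_a.\qquad n_a\leftarrow\mathbf{not}\ a.\qquad n_a\leftarrow\mathsf{noneg}_a.$$

$$a\leftarrow\mathsf{on},\ \mathsf{head}_a,\ (p_{a'},n_{a'})_{a'\in V}.$$

We call $\mathsf{on}$ the *switch* of the record. By fixing its other facts, we can make a record represent any rule over $V$: keep $\mathsf{head}_a$ only for the head, keep $\mathsf{nopos}_a$ unless $a$ is a subgoal, and keep $\mathsf{noneg}_a$ unless $\mathbf{not}\ a$ is a subgoal.

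Only vocabulary atoms are negated. On those atoms, $\Gamma$ coincides with the operator $\Gamma$ of the represented rules whose switches are kept. So the two well-founded models agree on the vocabularies.

For a tree decomposition, put the global atoms at the root. Give the root one child per bank, whose bag is the vocabulary. Give that child one child per record, whose bag adds the atoms of the record. The width is at most $6|V|=O(s\log^2s)$, and the size of the PLP is $s^{O(1)}$.

**Dividing a translation.** Take a stratified translation with error $1/3$ and a binary decomposition of width $w$, with the items at distinct leaves. For each bank, choose an edge that has at least $R/3$ of the bank's switches on each side. One is found by descending toward the child with more switches until at most $2R/3$ remain.

Deleting these edges leaves at most $2m+1$ components. So each bank has two distinct components, one on each side of its edge, that each contain at least $\rho$ of its switches. Give every component to Alice or Bob at random. The two components of a bank go to different players with probability $1/2$. Hence some division has $m$ banks in which both players hold at least $\rho$ switches. Fix this division.

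An atom that occurs in items of both players lies in the bags at both ends of a deleted edge. Therefore at most $2m(w+1)$ atoms are shared.

**The protocol.** Identify these $m$ banks with the $m$ blocks. In each of them, represent every candidate of the block by one record whose switch belongs to Alice, and by one whose switch belongs to Bob. Discard the facts of all other records. None of this depends on $x$ or $y$.

On input $(x,y)$, each player keeps exactly the switches of his or her rules in $\mathbf P_{x,y}$. This amounts to assigning probabilities $0$ and $1$ to the original facts. By Lemma 6, the original PLP then has $\mathbb P(q=\mathsf{true})=f_s$.

The players sample the additional probabilistic facts with public coins, and evaluate $q$ in the translation by Proposition 2. Their answer is correct with probability at least $2/3$. By Lemma 5 and Theorem 3,

$$m(w+1)\log\big(2m(w+1)\big)=\Omega(s^3\log s).$$

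If $w\le s^2$, the logarithm is $O(\log s)$. So $w=\Omega(s^2)$ in all cases.

Given $k$, take the largest power of two $s$ for which $6|V|\le k$. Then $s=\Theta(k/\log^2k)$, and the theorem follows. $\square$

## 4 The width of stratified translations: an upper bound

Unrolling the iteration of $\Gamma$, with one copy of the program per step, gives a stratified translation of treewidth $O(kn)$. The next theorem does much better, and shows that the exponent in Theorem 4 cannot be raised.

**Theorem 7.** *Every PLP of treewidth $k$ and size $n$ has, for each atom $q$, an exact stratified translation of treewidth $O(k^2\log k\log n)$.*

*Proof.* A decomposition of width $k$ can be made binary, of width $3k+2$ and of depth $O(\log n)$ (Bodlaender, 1989). We can place the items at distinct leaves while keeping the depth $h=O(\log n)$. View each node as a processor, where a leaf knows its item and whether it is kept. We describe a sequential protocol on this tree and then write it as a program.

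**The protocol.** The processors maintain a partial interpretation $\mathcal I$ contained in the well-founded model. It is initially empty, and each processor knows it on its own bag.

An atom is *internal* to a node $u$ if it occurs only in bags of the subtree of $u$. The operation $\mathrm{Check}(u)$ considers the undecided atoms internal to $u$. It makes true those that head a rule with a true body, and makes false the greatest unfounded set among them. Both are determined with respect to $\mathcal I$ at the start of the operation.

Call $u$ *settled* if $\mathrm{Check}(u)$ would change nothing. Descendants of a settled node are settled. If the root is settled, the operator of Section 2.1 adds nothing to $\mathcal I$, so $\mathcal I$ is the well-founded model.

We need the following observation.

> $(*)$ Let $v$ be a settled proper descendant of $u$. If $\mathrm{Check}(u)$ decides an atom occurring in the subtree of $v$, then it decides an atom common to the bags of $v$ and its parent.

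Otherwise all atoms newly decided in that subtree would be internal to $v$. All rules for these atoms lie in the subtree. So the newly true ones would have true bodies, and the newly false ones would form an unfounded set by themselves. This contradicts that $v$ is settled.

The procedure $\mathrm{Solve}(u)$ repeats two steps until the second changes nothing:

1. For each child $v$, call $\mathrm{Solve}(v)$ if it has never been called, or if an atom common to the bags of $u$ and $v$ has been decided since the last call.
2. Run $\mathrm{Check}(u)$.

We call it at the root. Clearly $u$ is settled when $\mathrm{Solve}(u)$ returns.

By induction on time, the children of $u$ are settled whenever $\mathrm{Check}(u)$ starts. Indeed, after $\mathrm{Solve}(v)$ returns and until it is called again, only checks at proper ancestors of $v$ can change its subtree. By $(*)$, any such change forces a new call before the next check at the parent of $v$.

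It also follows from $(*)$ that a check at $u$ that changes anything decides an atom in the bag of $u$. So there are $O(k)$ such checks. Every other check at $u$ ends a call of $\mathrm{Solve}(u)$, and there are $O(k)$ calls. Hence each node runs $O(k)$ checks.

**The cost.** The greatest unfounded set in a check consists of the undecided internal atoms that the following process leaves unmarked. Mark the head of a rule with no false subgoal, once all its undecided internal positive subgoals are marked.

To run this process, each node calls each child once. It calls the child again whenever it has a mark on their common atoms that the child does not know. When no child needs a call, it returns its new marks on atoms in its parent's bag. Each mark crosses an edge at most once, and every repeated call carries a mark. Heads of true bodies are circulated in the same way, and a final traversal updates $\mathcal I$.

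Thus a check sends $O(k)$ messages of $O(\log k)$ bits over each edge of its subtree. An edge lies below at most $h$ nodes, so it carries $O(hk^2)$ messages in total. By adding acknowledgments, we may assume that each message passes control to its recipient.

**The translation.** For each edge, create one register for each position in its sequence of messages. For each node and each local history that can occur in the protocol, write a rule. Its body states the messages received so far and, if the node holds a probabilistic fact, the truth value of that fact. Its head writes the next message. One node whose bag contains $q$ also derives $q$ from the histories in which it learns that $q$ is true. (If $q$ is a probabilistic fact, no rules are needed at all.)

Only probabilistic facts are negated, so the program is stratified. Every message of the actual run is derived, by induction on time. Conversely, control always returns to a node along the edge by which it left. So a local history is determined by the contents of the incident registers and the node's fact. A rule whose body holds in the actual transcript therefore writes an actual message, and nothing else is derived.

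Take as the bag of a node its incident registers, its probabilistic fact, and $q$. The width is $O(hk^2\log k)$. $\square$

The size of this translation may be exponential in its width. Theorem 4 places no limit on size either, so the two theorems concern the same class of translations.

## 5 The complexity of inferences: programs of small treewidth

Theorem 4 might suggest that inference under the well-founded semantics needs time exponential in $k^2$. It does not.

**Theorem 8.** *Given a PLP of treewidth $k$ and a set $\mathbf Q$ of assignments of $\mathsf{true}$, $\mathsf{false}$ or $\mathsf{undefined}$ to atoms, $\mathbb P(\mathbf Q)$ can be computed exactly in time $2^{O(k\log k)}$ times a polynomial in the length of the input.*

Conditional probabilities follow by division. The algorithm uses the rank-based method of Bodlaender, Cygan, Kratsch, and Nederlof (2015). We need two preparations.

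A *ranking* is a map $\lambda$ from literals to $(0,1]$. It *claims* the literals whose value is below $1$. It is *valid at the atom $a$* if both of the following hold:

- If $\lambda(a)<1$, some rule with head $a$ has $\lambda(L)<\lambda(a)$ for all its subgoals $L$.
- If $\lambda(\neg a)<1$, every rule with head $a$ has a subgoal $L$ with $\lambda(\neg L)\le\lambda(\neg a)$, where $\neg L$ is the complementary literal.

This is a form of the level mappings of Hitzler and Wendt (2005).

A ranking that is valid at every atom claims only literals of the well-founded model. To see this, go through its values $\tau<1$ in increasing order. The atoms with $\lambda(a)=\tau$ have true bodies, and then the atoms with $\lambda(\neg a)=\tau$ form an unfounded set. Conversely, ranking the literals by the stage at which they enter the well-founded model, scaled into $(0,1)$, gives a valid ranking that claims the whole model.

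The *type* of a point of $(0,1]^d$ records the relative order of its coordinates and which of them equal $1$. Call a set *regular* if it is a union of types and is closed under coordinatewise minimum. Validity at an atom defines a regular set. Regular sets are closed under intersection and under adding free coordinates. They are also closed under projection, because two points of the same type differ by an increasing bijection of $(0,1]$.

Each type is an open simplex in the standard triangulation of the cube. A *chain* is a nonempty sequence of distinct types, each contained in the closure of the next. Chains are simplices of the barycentric subdivision, so there are at most $d!\,(d+1)!\,2^{d+1}$ of them. Put $\phi_C(A)=1$ if all types in the chain $C$ lie in $A$, and $\phi_C(A)=0$ otherwise.

**Lemma 9.** *For regular sets $A,A'\subseteq(0,1]^d$,*

$$\sum_C(-1)^{|C|-1}\phi_C(A)\,\phi_C(A')=\begin{cases}1&\text{if }A\cap A'\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$

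*Proof.* Let $S=A\cap A'$. The sum is the Euler characteristic of the complex of chains in $S$. The empty case is immediate, so take $\mu\in S$.

We contract $S$ as one contracts a tropically convex set (Develin & Sturmfels, 2004). Write $\lambda_\tau=(1-\tau)\lambda+\tau\mathbf 1$, which has the type of $\lambda$ when $\tau<1$. First move each $\lambda\in S$ along $\min(\lambda,\mu_\tau)$, with $\tau$ going from $1$ to $0$. Then move it along $\min(\lambda_\tau,\mu)$, with $\tau$ going from $0$ to $1$. This homotopy stays in $S$ and ends at $\mu$.

Next, a point of a type $\sigma\subseteq S$ has unique coordinates in the barycentric subdivision. They are supported on barycenters of faces of $\sigma$, with positive weight on the barycenter of $\sigma$. Shrink to zero the weights of faces outside $S$, and renormalize. The point stays in $\sigma$, and we obtain a deformation retraction of $S$ onto the complex of chains in $S$. That complex is therefore contractible, and its Euler characteristic is $1$. $\square$

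*Proof of Theorem 8.* Find a decomposition of width $O(k)$ in time $2^{O(k)}$ times a polynomial (Korhonen, 2021). Make it binary, with the items at distinct leaves.

We first arrange that the rules with any given head fit together in one bag. For each node $u$ and each nonprobabilistic atom $a$ in its bag, introduce an atom $a_u$. A rule at leaf $u$ with head $a$ gets head $a_u$ instead. Add $a_u\leftarrow a_v$ for each child $v$ whose bag contains $a$, and add $a\leftarrow a_u$ at the highest node $u$ that contains $a$. The width remains $O(k)$. The new atoms are never negated, and $\Gamma$ is unchanged on the old atoms. Validity at an atom is now a regular constraint on the literals of one bag.

Next form *factors*, each a list of weighted constraints.

- A nonprobabilistic atom contributes its validity constraint, with weight $1$.
- A fact $\alpha::a$ contributes validity at $a$ with the fact kept, with weight $\alpha$. It also contributes validity with the fact discarded, with weight $1-\alpha$.
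- An assignment $a=\mathsf{true}$ contributes $\lambda(a)<1$, and an assignment $a=\mathsf{false}$ contributes $\lambda(\neg a)<1$, with weight $1$.
- An assignment $a=\mathsf{undefined}$ contributes the vacuous constraint with weight $1$, and each of the two preceding constraints with weight $-1$.

Select one constraint from each factor and multiply the weights. By the properties of rankings, $\mathbb P(\mathbf Q)$ is the sum of these products over the jointly satisfiable selections.

We compute the sum from the leaves upward, using weighted lists of regular sets over the literals of a bag. A regular set is stored as its set of types. The operations are adding coordinates, projecting, and combining two lists by taking pairwise intersections and multiplying weights. At the root we add the weights of the nonempty sets.

Call two lists *equivalent* if, for every regular $A'$, their members that meet $A'$ have the same total weight. All three operations preserve equivalence, by the closure properties of regular sets. By Lemma 9, two lists are equivalent if they have the same weighted sum of vectors $(\phi_C(A))_C$.

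These vectors have length at most $\kappa=2^{O(k\log k)}$. After each operation, choose a basis among the vectors in the list, and transfer all weight to it by Gaussian elimination. This leaves an equivalent list with at most $\kappa$ members. Each operation thus takes $\kappa^{O(1)}$ arithmetic steps.

Finally, an elimination multiplies the common denominator and the total absolute weight by at most $\kappa^{O(\kappa)}$, by Cramer's rule. Combining two lists multiplies their denominators and their total absolute weights. Hence all numbers have bit length $\kappa^{O(1)}$ times a polynomial. $\square$

## 6 The communication complexity of the well-founded semantics

The proof of Theorem 4 cuts the tree in many places at once. The next result explains why we did not use a single cut: the communication across one separator of $k$ atoms never approaches $k^2$.

**Theorem 10.** *Suppose that Alice and Bob each know only their own part of a normal program, with $k$ shared atoms. They can deterministically compute the well-founded values of their atoms with $O((k\log k)^{3/2})$ bits. Deciding whether a given shared atom is true needs $\Omega(k^{3/2}/\log^2k)$ bits in the worst case, even with public coins and error $1/3$.*

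*Proof.* For the lower bound, let all atoms of $\mathbf P_{x,y}$ be shared. There are $\Theta(s^2\log^2s)$ of them. By Lemmas 5 and 6 and Theorem 3, deciding $q$ takes $\Omega(s^3\log s)$ bits.

For the upper bound we use a halving argument, as in online learning (Littlestone, 1988). Let $B$ be the set of shared atoms. The players maintain a growing set $T\subseteq T^*$, initially empty, and each knows it on his or her own atoms.

For $Y\subseteq B$, a player's *completion* of $Y$ is its closure under that player's rules in $\mathbf P^T$ with private heads. A set $V\subseteq B$ is *blocked* for a player if none of that player's rules in $\mathbf P^T$ with head in $V$ has its body in the completion of $B\setminus V$. A blocked set stays blocked as $T$ grows. The players keep a public list, initially empty, of pairs $(p,V)$ such that $V$ is blocked for player $p$.

A *script* is a sequence of distinct shared atoms, each labeled with a player, subject to one condition. For every listed pair $(p,V)$, the first member of $V$ in the sequence, if there is one, is not labeled $p$. Let $X$ be the set of atoms that occur in scripts, and call a script *full* if it contains all of $X$. Scripts have two properties.

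1. *Every script extends to a full script.* Given two scripts, append to the first the missing atoms of the second, with their order and labels. If an appended atom is now the first member of a set $V$, it was also first in the second script. So the result is a script.
2. *We have $\Gamma(T)\cap B\subseteq X$.* List the shared atoms of $\Gamma(T)$ in order of derivation, and label each with the owner of the rule that derives it. By the definition of blocked sets, this is a script.

Let $J$ be the union of the two completions of $X$. Each player knows $J$ on his or her own atoms, and Property 2 gives $\Gamma(T)\subseteq J$. Fix a threshold $r$. The players repeatedly perform the first applicable step below, updating $X$ and $J$ as they go.

- **(a)** If a rule of $\mathbf P^J$ has its body in $T$ and its head outside $T$, its owner adds the head to $T$, and announces it if it is shared.
- **(b)** A player $p$ looks for a nonempty $U\subseteq X$ with $|U|\le r$ that meets two conditions. The set $V=U\cup(B\setminus X)$ is blocked for $p$, and at least half of the full scripts label their first member of $U$ with $p$. If there is such a set, the player announces $U$, and $(p,V)$ is listed.
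- **(c)** The players compute $\Gamma(T)\cap B$ by alternately announcing derived atoms. If it equals $X$, they stop. Otherwise they list $B\setminus\Gamma(T)$ for both players; this set is blocked for both.

Step (a) preserves $T\subseteq T^*$, because $J\supseteq\Gamma(T)\supseteq\Gamma(T^*)$ and $T^*$ is the least model of $\mathbf P^{\Gamma(T^*)}$. On stopping we have $J=\Gamma(T)$ and $\Gamma(J)\subseteq T$. Hence $\Gamma(\Gamma(T))\subseteq T$, which gives $T=T^*$. The false atoms are then those outside $J$.

Now consider the cost. Step (a) uses $O(k\log k)$ bits in total. Agreeing on the next public step takes $O(1)$ bits each time.

The number of full scripts starts at $k!\,2^k$ and is always positive. Listing a pair never increases it: the new full scripts are old scripts of a common length, so by Property 1 they extend to distinct old full scripts. Each step (b) either shrinks $X$ or removes at least half of the full scripts. So there are $O(k\log k)$ such steps, each costing $O(r\log k)$ bits.

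Suppose that step (c) does not stop, and let $U=X\setminus\Gamma(T)$. One of the players labels the first member of $U$ in at least half of the full scripts. Since (b) was not applicable, $|U|>r$. Afterwards no script can contain a member of $U$, so $X$ loses more than $r$ atoms. Hence there are at most $k/r+1$ steps (c), each costing $O(k\log k)$ bits.

The total is $O(rk\log^2k+(k^2/r)\log k)$. Take $r=\lceil\sqrt{k/\log k}\rceil$. $\square$

## 7 Conclusion

Stratified programs and general programs under the well-founded semantics share their complexity classes, but they differ once treewidth is measured. Table 1 summarizes the results.

| Task | Lower bound | Upper bound |
|---|---|---|
| Treewidth of a stratified translation | $\Omega(k^2/\log^4k)$ | $O(k^2\log k\log n)$ |
| Two-party communication | $\Omega(k^{3/2}/\log^2k)$ | $O((k\log k)^{3/2})$ |
| Time for exact inference | not studied here | $2^{O(k\log k)}\cdot\mathrm{poly}$ |

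*Table 1: Worst-case bounds under the well-founded semantics. In the first and third rows $k$ is the treewidth; in the second it is the number of shared atoms. The first lower bound holds with $n=k^{O(1)}$. Both lower bounds allow error $1/3$, and all upper bounds are exact.*

Several questions remain. We do not know whether the factor $\log n$ in Theorem 7 can be removed. Our lower bound does not cover encodings that condition on auxiliary evidence, as encodings for weighted model counting in effect do. It also places no restriction on undefined atoms. It would be interesting to know whether the quadratic loss persists when every total choice has a two-valued well-founded model, since for those programs the credal and well-founded semantics coincide.
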